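# Minimax Mistake Bounds for Large Margin Linear Classifiers in Dynamic Environments

Claude

*Autonomous unpublished manuscript*

**Abstract**

The standard mistake bounds for tracking a drifting linear classifier charge each unit of drift in proportion to the norm of the target. We show that large weights need not be charged in this way. For every class of targets that is closed under shrinking and sign changes of weights, and every absolute norm that measures the drift, we determine the minimax number of mistakes per unit of drift, up to a constant factor and an arbitrarily small fixed change of the margin. It is the dual norm of the target after its weights are clipped and a part of small Euclidean norm is discarded. No logarithmic or dimension-dependent factor is lost. When drift is measured in an Lq norm, a randomized polynomial-time algorithm attains this rate. Under the hypotheses of the L1 tracking theorem of Shen and Dietterich, the same algorithm reduces the mistake bound from quadratic to linear in the norm of the target.

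**Keywords:** Classification, online learning, concept drift, mistake bounds, sparsity.

## 1 Introduction

A classifier for a stream of documents or user actions must follow a target that changes while it is being learned. Such a target often has a few heavy features among many light ones. We would like to know how many mistakes the changes must cause, and how this depends on the distribution of the weights.

Shen and Dietterich [16] analyzed large margin algorithms with a norm constraint in this setting. Suppose that the instances have Euclidean norm at most $R$, and that the target has margin 1, has norm $D\le\beta$, and moves by at most $\mu$ per update. Their Theorem 3.2 bounds the number of mistakes by

$$m\le \frac{R^2D^2}{\sigma},\qquad\text{provided that }\ \sigma=1-2\mu\beta R^2>0. \tag{1.1}$$

Size and drift are measured either both in L2, or in L1 and L∞ respectively. A single heavy weight therefore enlarges the bound quadratically and narrows the range of admissible drift.

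In this paper we improve both the numerator of (1.1) and the condition on the drift.

- **The numerator.** Under the same hypotheses, a polynomial-time algorithm makes $O(RD/\sigma^3)$ mistakes in the L1 case, with high probability. In both cases its bound is never more than $4/3$ times (1.1).
- **The drift.** We replace the norm of the target by a clipped quantity $\kappa_\theta$, which can be smaller by an unbounded factor. For example, take $R=1$, a target of L1 norm $D$, and Euclidean drift. The admissible $\mu$ rises from order $1/D$ to order $1/\sqrt D$.
- **Optimality.** We prove a matching lower bound on the cost of drift for each class of targets and each drift norm described in the abstract.

Section 2 gives the model and discusses earlier work. Section 3 presents the algorithms and their analysis, and Section 4 proves the lower bounds. Section 5 applies the results to norm-constrained and sparse classifiers. We close with open questions.

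## 2 Online Classification with a Drifting Target

In iteration $t$ the learner sees $x_t\in\mathbb R^n$, predicts a label, and receives $y_t\in\{-1,+1\}$. We assume $\|x_t\|_2\le1$. A general bound $R$ is handled by replacing each instance $x$ by $x/R$ and each target $u$ by $Ru$.

Drift is measured by an *absolute* norm $\|\cdot\|$, that is, one that depends only on the absolute values of the coordinates. Such a norm and its dual $\|\cdot\|_*$ are monotone in those absolute values. Let $\ell_t(u)=\max\{0,1-y_tu\cdot x_t\}$. A sequence of targets $u_1,u_2,\dots$ has hinge loss and path length

$$L=\sum_t\ell_t(u_t),\qquad P=\sum_{t\ge2}\|u_t-u_{t-1}\|.$$

The proof of (1.1) treats every update as a mistake, and our algorithms update exactly on mistakes. The model of [16] thus gives $L=0$ and $P\le\mu m$.

Let $[u]_b$ denote $u$ with each coordinate clipped to $[-b,b]$. For $0\le\theta<1$ define

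$$\kappa_\theta(u)=\min_{\|e\|_2\le\theta}\big\|[u]_1-e\big\|_*,\qquad H(u)=\sum_i\min\{u_i^2,|u_i|\},\qquad \Lambda(u)=\sum_i\ln(1+u_i^2).$$

Then $\kappa_\theta(u)\le\|u\|_*$ and $\Lambda(u)\le H(u)\le\min\{\|u\|_2^2,\|u\|_1\}$. For a nonempty bounded class $U\subset\mathbb R^n$, we write $\kappa_\theta(U)$, $H(U)$ and $\Lambda(U)$ for the suprema over $U$. We call $U$ *solid* if $v\in U$ whenever $u\in U$ and $|v_i|\le|u_i|$ for all $i$. The letter $C$ denotes a universal constant.

Herbster and Warmuth [8] obtained tracking bounds by projecting the weights onto a norm ball. Large margin versions appear in [2, 11, 16]. This type of analysis gives

$$m=O\Big(\max_t\|u_t\|_2^2+P\max_t\|u_t\|_*+L\Big). \tag{2.1}$$

The product of norm and path length is also present in parameter-free dynamic regret bounds [9]. For exp-concave losses with fixed regularity constants, Li et al. [12] prove dynamic regret $\tilde O(n+n^{1/3}T^{1/3}P^{2/3})$ over $T$ iterations. That bound concerns Euclidean drift and depends on the dimension.

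Better bounds than $\|u\|_2^2$ are known for a fixed target. Bullins et al. [1] determine the sequential fat-shattering dimension of Lp balls up to logarithmic factors, which gives $\tilde O(D)$ mistakes on the L1 ball. The heavy-tailed prior of Dalalyan and Tsybakov [4], used online by Gerchinovitz [5], yields a cost of order $\sum_i\ln(1+|u_i|)$. We do not claim the case $P=0$ as new. Our subject is the cost of drift, for which we know of no earlier characterization of this generality.

Our algorithm borrows several ideas. The closest is the selector of Martínez-Rubio and Guzmán [13] for nested convex sets. It splits a vector into a head and a tail, perturbs the head with Gaussian noise, and is analyzed by integration by parts. Following a perturbed leader goes back to Hannan and to Kalai and Vempala [10]. Optimizing over whole paths appears in [14], and averaging a linearly perturbed path cost is the functional Steiner point of Sellke [15]. Our noise has the cosine-squared density whose dimension-free Fisher information is used in discrepancy theory [7, 17].

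We combine these ideas so that the noise never exceeds the price of moving the head, which is what lets the analysis survive drift. We also clip each vote, which avoids a logarithmic loss.

## 3 Perturbed Online Learning of Linear Classifiers

We give two algorithms, both with the optimal cost of drift. The first is efficient and has initial cost $H$. The second averages copies of the first and has initial cost $\Lambda$.

**3.1 Online Learning with a Perturbed Objective.** Fix parameters $B\ge0$, $\theta\in[0,1)$, $\lambda\ge1$ and $\varepsilon\in(0,1)$. Fix also a starting point $o\in\mathbb R^n$, which is $0$ for the first algorithm. Put

$$a=40/\varepsilon,\qquad \Gamma=2-1/\lambda-\lambda\theta^2 .$$

Let $K=\{w:\|w\|_*\le B\}$, let $\Pi$ be the Euclidean projection onto $K$, and let $K_\theta=\{r:\|r-\Pi r\|_2\le\theta\}$. Note that $\kappa_\theta(u)\le B$ if and only if $[u]_1\in K_\theta$. Our regularizer is

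$$\psi(r)=\max_{w\in K}\big(2w\cdot r-\|w\|_2^2\big)=\|r\|_2^2-\|r-\Pi r\|_2^2 .$$

It is convex, has gradient $2\Pi r$, and is $2B$-Lipschitz for $\|\cdot\|$. It satisfies $0\le\psi(r)\le\|r\|_2^2$.

A *state* is a pair $z=(h,r)\in\mathbb R^n\times K_\theta$, which represents the weight vector $h+r$. For $g\in(-1,1)^n$ define a movement cost and a final cost by

$$d(z,z')=a\|h-h'\|_1+2\lambda B\|r-r'\|,\qquad \Phi_g(z)=a\,g\cdot(h-o)+\lambda\psi(r).$$

Then $|\Phi_g(z)-\Phi_g(z')|\le d(z,z')$. Given $t$ examples, consider the convex problem

$$W_t(g)=\min_{\substack{z_0,\dots,z_t\\ h_0=o}}\Big\{\sum_{j=1}^t\big(d(z_{j-1},z_j)+2\ell_j(h_j+r_j)\big)+\Phi_g(z_t)\Big\}. \tag{3.1}$$

The objective is at least $a(1-\|g\|_\infty)\sum_j\|h_j-h_{j-1}\|_1$, so the minimum is attained. Comparison with the constant path $(o,0)$ shows that every optimal path satisfies

$$a(1-\|g\|_\infty)\sum_{j\le t}\|h_j-h_{j-1}\|_1\le W_t(g)\le2\sum_{j\le t}\ell_j(o). \tag{3.2}$$

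In particular $W_0=0$. We select the optimal path of least Euclidean norm, which is a measurable function of $(g,o)$.

Draw $g$ from the density $\rho(g)=\prod_i\cos^2(\pi g_i/2)$ on $(-1,1)^n$. Let $(h,r)$ be the last state of the optimal path for $W_{t-1}(g)$. The *score* and the *vote* on $x_t$ are

$$f_t(g)=(h+\Pi r)\cdot x_t,\qquad V_t=\mathbb E\,[f_t(g)]_2 .$$

A wrong vote forces the expected optimal cost to rise:

**LEMMA 3.1.** *For any examples and any starting point, $\ \mathbb E\,(W_t-W_{t-1})\ge\Gamma-\varepsilon/2-2y_tV_t$.*

*Proof.* Let $v=y_tx_t$ and $\Delta=W_t-W_{t-1}$. We first bound $\Delta$ for fixed $g$, then truncate it, and then average.

Let $z=(h,r)$ and $z'=(h',r')$ be the last states of the optimal paths for $W_{t-1}(g)$ and $W_t(g)$. Put $w=\Pi r$. For a state $\tilde z$, let $A(\tilde z)$ be the least value of the objective in (3.1), with the term $2\ell_t$ omitted, over paths ending at $\tilde z$.

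Since $\Phi_g$ is 1-Lipschitz for $d$, a move in the last step cannot lower this objective. Hence

$$W_{t-1}=A(z)=\min A,\qquad W_t=A(z')+2\ell_t(h'+r'),\qquad 0\le\Delta\le2\ell_t(h+r). \tag{3.3}$$

The function $A(\tilde z)-\lambda\psi(\tilde r)$ is convex, being a partial minimum of a convex function. By first-order optimality at $z$, its increase from $z$ to any state $\tilde z$ is at least $-2\lambda w\cdot(\tilde r-r)$. Using $\psi(r)=2w\cdot r-\|w\|_2^2$, we obtain

$$\begin{aligned}A(\tilde z)-A(z)&\ge\lambda\big(\psi(\tilde r)-\psi(r)-2w\cdot(\tilde r-r)\big)\\&=\lambda\big(\|\tilde r-w\|_2^2-\|\tilde r-\Pi\tilde r\|_2^2\big).\end{aligned} \tag{3.4}$$

Apply this to $z'$. We have $\|r'-\Pi r'\|_2\le\theta$ and $\lambda\|r'-w\|_2^2\ge2v\cdot(r'-w)-1/\lambda$. We also have $\ell_t(h'+r')\ge1-v\cdot(h'+r')$. Together these give

$$\Delta\ge\Gamma-2v\cdot(h'+w)=\Gamma-2y_tf_t-2v\cdot(h'-h).$$

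Both $W_{t-1}$ and $W_t$ are finite and concave in $g$, with supergradients $a(h-o)$ and $a(h'-o)$. They are therefore locally Lipschitz, and $\nabla\Delta=a(h'-h)$ almost everywhere. Thus, almost everywhere,

$$\Delta\ge\Gamma-2y_tf_t-\tfrac2a\,\partial_v\Delta . \tag{3.5}$$

Let $\bar\Delta=\min\{\Delta,6\}$. We claim that, almost everywhere,

$$\Delta\ge\Gamma-2y_t[f_t]_2-\tfrac2a\,\partial_v\bar\Delta . \tag{3.6}$$

Take a point where (3.5) holds and $\bar\Delta$ is differentiable, and recall that $\Gamma\le2$. There are three cases.

- If $\Delta\ge6$, then $\bar\Delta$ is at a maximum and its gradient vanishes. The right side of (3.6) is at most 6.
- If $y_tf_t>2$, then $v\cdot(h+r)>2-\theta>1$, so $\Delta=0$ by (3.3). Now $\bar\Delta$ is at a minimum and its gradient vanishes. The right side is $\Gamma-4<0$.
- Otherwise $\bar\Delta=\Delta$ near the point and $y_t[f_t]_2\ge y_tf_t$. So (3.6) follows from (3.5).

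It remains to average the last term of (3.6). By (3.2), $\nabla\bar\Delta$ grows at most like $1/(1-\|g\|_\infty)$ near the boundary of the cube, whereas $\rho(g)\le\frac{\pi^2}4(1-\|g\|_\infty)^2$. So the product $(\bar\Delta-3)\rho$, extended by zero, is Lipschitz with compact support. Its directional derivative integrates to zero, which gives

$$\mathbb E\,\partial_v\bar\Delta=-\mathbb E\big((\bar\Delta-3)S\big),\qquad S=\partial_v\ln\rho=-\pi\sum_iv_i\tan(\pi g_i/2).$$

The tangents are independent with mean zero and variance $\int_{-1}^1\sin^2(\pi s/2)\,ds=1$. Hence $\mathbb E|S|\le\pi\|v\|_2\le\pi$. Since $|\bar\Delta-3|\le3$, we get $\frac2a\mathbb E\,\partial_v\bar\Delta\le6\pi/a\le\varepsilon/2$. ∎

We next bound the optimal cost from above by splitting each target at a level $b$. The level is used only in the analysis.

**LEMMA 3.2.** *Take any $m\ge1$ examples and $b\in[1,\infty]$. Let $u_1,\dots,u_m$ have path length $P$ and satisfy $[u_t]_b\in K_\theta$. Put $\bar h_t=u_t-[u_t]_b$. Then for every $\xi\in\mathbb R^n$,*

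$$\begin{aligned}\Big(\Gamma-\frac\varepsilon2\Big)m-2\sum_{t}y_tV_t\le{}&2\sum_t\ell_t(u_t+\xi)+\lambda\big\|[u_m]_b\big\|_2^2\\&+a\|\bar h_1+\xi-o\|_1+2\Big(\lambda+\frac a{b-\theta}\Big)BP .\end{aligned}$$

*Proof.* By Lemma 3.1 the left side is at most $\mathbb E\,W_m$. Let $r_t=[u_t]_b$, and evaluate (3.1) on the path $z_0=(o,r_1)$, $z_t=(\bar h_t+\xi,r_t)$. The first move costs $a\|\bar h_1+\xi-o\|_1$. Since $\mathbb E\,g=0$, the expected final cost is at most $\lambda\|r_m\|_2^2$.

For the other moves, note that $s\mapsto[s]_b$ and $s\mapsto s-[s]_b$ are both 1-Lipschitz. Monotonicity of the norm gives $\|r_t-r_{t-1}\|\le\|u_t-u_{t-1}\|$.

Let $I_t=\{i:|u_{t,i}|>b\}$. On $I_t$, every coordinate of $\Pi r_t\in K$ has absolute value at least $b-\theta$. So the indicator vector of $I_t$ has dual norm at most $B/(b-\theta)$. Therefore

$$\|\bar h_t-\bar h_{t-1}\|_1\le\sum_{i\in I_t\cup I_{t-1}}|u_{t,i}-u_{t-1,i}|\le\frac{2B}{b-\theta}\|u_t-u_{t-1}\| .$$

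Summing over $t$ proves the lemma. ∎

**3.2 An Efficient Algorithm and Its Mistake Bound.** The vote can be estimated by sampling $g$ and solving Problem 3.1 approximately.

**LEMMA 3.3.** *Let $o=0$ and $\delta'\in(0,1)$. An estimate within $\varepsilon/4$ of $V_t$ can be found, with probability at least $1-\delta'$, from $O(\varepsilon^{-2}\ln(2/\delta'))$ samples. If $\|\cdot\|$ is an Lq norm, this takes time polynomial in $n$, $t$, $\lambda$, $1/\varepsilon$, $\ln(2+B)$ and $\ln(2/\delta')$ in the real-arithmetic model.*

The proof is in the Appendix.

The **perturbed-path algorithm** stores only the examples on which it has erred. In the $j$th iteration it estimates the vote on the new instance from the stored examples, using fresh samples and $\delta'=\delta/(j(j+1))$. It predicts the sign of the estimate. It needs no knowledge of $P$, $L$ or the number of iterations.

**THEOREM 3.1.** *With probability at least $1-\delta$, the following holds at all times, for all $b\in[1,\infty]$, and for all target sequences with $[u_t]_b\in K_\theta$. The number $m$ of mistakes of the perturbed-path algorithm satisfies*

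$$(\Gamma-\varepsilon)m\le2L+\lambda\max_t\big\|[u_t]_b\big\|_2^2+a\max_t\big\|u_t-[u_t]_b\big\|_1+2\Big(\lambda+\frac a{b-\theta}\Big)BP. \tag{3.7}$$

*In particular, take $B=\kappa_\theta(U)$, $\lambda=1$ and $\varepsilon=(1-\theta^2)/2$. Then, for all target sequences in $U$,*

$$m\le\frac C{(1-\theta)^3}\big(H(U)+\kappa_\theta(U)\,P+L\big). \tag{3.8}$$

*Proof.* By a union bound, all estimates are accurate with probability at least $1-\delta$. This holds for adaptively chosen examples too, because the samples are drawn after the instance arrives. On this event $y_tV_t\le\varepsilon/4$ at every mistake.

Apply Lemma 3.2 with $\xi=o=0$ to the subsequence of mistakes. Passing to a subsequence increases neither $L$ nor $P$, so (3.7) follows. For finite $b\ge1$, checking each coordinate gives

$$\big\|[u]_b\big\|_2^2\le bH(u),\qquad\big\|u-[u]_b\big\|_1\le H(u). \tag{3.9}$$

To get (3.8), take $b=1$ and use $\Gamma-\varepsilon=\varepsilon\ge(1-\theta)/2$. ∎

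The coefficient of the hinge loss can be brought close to one. With $\theta=0$, $b=1$, $\lambda=1/\varepsilon$ and $B=\kappa_0(U)$, inequality (3.7) gives

$$(1-\varepsilon)m\le L+\frac{41}\varepsilon\big(H(U)+\kappa_0(U)P\big).$$

A larger $b$ covers the whole drift range of (1.1):

**COROLLARY 3.1.** *Assume $\|x_t\|_2\le R$, $\|u_t\|_*\le\beta$, $L=0$, $P\le\mu m$, and $\sigma=1-2\mu\beta R^2>0$. Run the algorithm on the instances $x_t/R$ with $B=R\beta$, $\theta=0$, $\lambda=1$ and $\varepsilon=\sigma/4$. With probability at least $1-\delta$,*

$$m\le\min\Big\{\frac{4R^2}{3\sigma}\max_t\|u_t\|_2^2,\ \ \frac{1600}{\sigma^3}\max_tH(Ru_t)\Big\}.$$

*In particular, if $\|u_t\|_1\le D$ for all $t$, then $m\le1600\,RD/\sigma^3$.*

*Proof.* We have $\Gamma=1$, and after rescaling $2BP\le(1-\sigma)m$. The choice $b=\infty$ in (3.7) gives the first bound.

For the second, choose $b=a/\varepsilon=640/\sigma^2$. Then (3.7) and (3.9) give

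$$(1-\varepsilon)m\le(a+b)\max_tH(Ru_t)+(1+\varepsilon)(1-\sigma)m .$$

Finally, $a+b\le800/\sigma^2$ and $(1-\varepsilon)-(1+\varepsilon)(1-\sigma)\ge\sigma/2$. ∎

**3.3 Online Learning with a Heavy-Tailed Start.** To lower the initial cost, we average over the starting point. We use the prior and translation argument of [4, 5], with the product weights of [3].

Take the parameters of (3.8), and put $\tau=\varepsilon/8$ and $\eta=\varepsilon/32$. The prior density is

$$\nu(o)=\prod_i\frac3{2\tau}\Big(1+\frac{|o_i|}\tau\Big)^{-4}.$$

Its coordinates are independent, with mean zero and variance $\tau^2$.

The **averaged algorithm** also stores only its mistakes. Let $V_t(o)$ be the exact vote for starting point $o$, and let $\omega_t(o)=\prod_{j\le t}(1+\eta y_jV_j(o))$. With $t-1$ examples stored, the algorithm predicts the sign of $\int V_t(o)\,\omega_{t-1}(o)\,\nu(o)\,do$. It is deterministic. We do not claim that it is efficient.

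**THEOREM 3.2.** *For every target sequence in $U$, the number of mistakes of the averaged algorithm satisfies*

$$m\le\frac C{(1-\theta)^3}\big(\Lambda(U)+\kappa_\theta(U)\,P+L\big).$$

*Proof.* Restrict to the subsequence of mistakes and write $\Lambda=\Lambda(U)$. At each mistake $y_t\int V_t\,\omega_{t-1}\nu\le0$, so $\int\omega_m\nu\le1$.

Let $\bar h=u_1-[u_1]_1$, so that $1+|\bar h_i|=\max\{1,|u_{1,i}|\}$. For every $\xi$,

$$\ln\frac{\nu(\xi)}{\nu(\bar h+\xi)}\le4\sum_i\ln\Big(1+\frac{|\bar h_i|}\tau\Big)\le\frac4\tau\sum_i\ln(1+|\bar h_i|)\le\frac{2\Lambda}\tau .$$

Draw $\xi$ from $\nu$. It follows that $\mathbb E\,\omega_m(\bar h+\xi)\le e^{2\Lambda/\tau}$. Now use Jensen's inequality, the bound $|V_t|\le2$, and $\ln(1+s)\ge s-s^2$ for $|s|\le1/2$. We obtain

$$\mathbb E\sum_ty_tV_t(\bar h+\xi)\le4\eta m+\frac{2\Lambda}{\tau\eta}.$$

Apply Lemma 3.2 with $b=1$ and $o=\bar h+\xi$, and average over $\xi$. The first move costs nothing. Since $\mathbb E|\xi\cdot x_t|\le\tau$, the expected hinge loss is at most $L+\tau m$. Also $\|[u_m]_1\|_2^2\le2\Lambda$. Hence

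$$\Big(\Gamma-\frac\varepsilon2-8\eta-2\tau\Big)m\le2L+\Big(2+\frac{1024}{\varepsilon^2}\Big)\Lambda+2\Big(1+\frac a{1-\theta}\Big)BP .$$

The coefficient on the left equals $\varepsilon\ge(1-\theta)/2$, and the theorem follows. ∎

## 4 Lower Bounds

We say that an adversary obtains $N$ *free labels* if it can choose $N$ instances, each depending only on the earlier labels, so that every label sequence has admissible targets with $L=0$. Every deterministic learner can then be made to err $N$ times. With uniformly random labels, every randomized learner errs $N/2$ times in expectation.

**4.1 The Cost of Drift.** The adversary divides the features into blocks. It queries each block as often as the drift norm allows that block to change sign.

**THEOREM 4.1.** *Let $0<\theta<1$ and $\kappa=\kappa_\theta(u)>0$. There is an infinite sequence of unit instances such that every label sequence has targets $v_t$ with zero hinge loss and*

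$$|v_{t,i}|\le|u_i|/\theta,\qquad\|v_t-v_{t-1}\|\le\frac{12}{\theta\kappa}.$$

*Proof.* Let $c_i=\min\{1,|u_i|\}$. By the minimax theorem,

$$\kappa=\min_{\|e\|_2\le\theta}\ \max_{\|\zeta\|\le1}(c-e)\cdot\zeta=\max_{\|\zeta\|\le1}\big(c\cdot\zeta-\theta\|\zeta\|_2\big).$$

Fix a maximizer $\zeta$. The norm is absolute, so we may assume $\zeta\ge0$.

Order the support of $c$ by decreasing ratio $\zeta_i/c_i$. Cut it into consecutive blocks $G_1,\dots,G_N$, closing a block as soon as its mass $\sum c_i^2$ reaches $\theta^2$. Each block has mass in $[\theta^2,2)$, and the remainder has mass below $\theta^2$. There is at least one block, since $\kappa>0$ implies $\|c\|_2>\theta$. Let $\phi_j$ be the smallest ratio in $G_j$, and put $F=\sum_j\phi_j$.

We bound $c\cdot\zeta$ in three parts.

- The block $G_1$ without its last element contributes at most $\theta\|\zeta\|_2$, by the Cauchy–Schwarz inequality.
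- That last element contributes at most $\phi_1$.
- The block or remainder that follows $G_j$ contributes at most $2\phi_j$.

Thus $\kappa\le\phi_1+2F\le3F$.

We now schedule the blocks with $\phi_j>0$. Let $n_j$ be the largest power of two not exceeding $F/\phi_j$. Then $n_1\le n_2\le\cdots$ and $\sum_j1/n_j\ge1$. For $j=1,2,\dots$ in turn, give block $j$ an unassigned residue class of iterations modulo $n_j$, as long as any iteration is unassigned. This is possible because all earlier moduli divide $n_j$. Since $\sum_j1/n_j\ge1$, every iteration gets assigned.

Let $c^{(j)}$ be the restriction of $c$ to $G_j$. In an iteration assigned to block $j$, present $x_t=c^{(j)}/\|c^{(j)}\|_2$, and let the target on $G_j$ be $y_tc^{(j)}/\theta$. The margin is $\|c^{(j)}\|_2/\theta\ge1$. Keep the target on $G_j$ constant before its first query, and interpolate linearly between its queries. Set all coordinates outside the scheduled blocks to zero.

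These targets satisfy $|v_{t,i}|\le c_i/\theta$. For $i$ in a scheduled block $G_j$,

$$|v_{t,i}-v_{t-1,i}|\le\frac{2c_i}{\theta n_j}\le\frac{4c_i\phi_j}{\theta F}\le\frac{4\zeta_i}{\theta F}.$$

Hence $\|v_t-v_{t-1}\|\le4/(\theta F)\le12/(\theta\kappa)$. ∎

**4.2 The Cost of a Fixed Target.** Let $\Lambda'(u)=\Lambda(u)-\ln(1+\|u\|_\infty^2)$, which omits the largest weight, and let $\Lambda'(U)$ be its supremum over $U$. The next lemma uses standard grouping and bisection arguments (compare [1]).

**LEMMA 4.1.** *With a fixed target $v$ satisfying $|v_i|\le|u_i|$ for all $i$, an adversary obtains at least $(\Lambda'(u)-1)/4$ free labels.*

*Proof.* Assume that $u\ge0$ and that $u_1$ is its largest coordinate. Set $v_1=u_1$, and let $e_i$ denote the unit vectors.

For each $i\ge2$ with $u_i^2\ge8$, bisect $[-u_i,u_i]$ a total of $k=\lfloor\log_2(u_i/\sqrt2)\rfloor\ge1$ times. At midpoint $s$, present $(e_i-(s/u_1)e_1)/\sqrt2$, whose score is $(v_i-s)/\sqrt2$. Keep the half indicated by the label. Finally let $v_i$ be the center of the last interval. Every margin is at least $u_i2^{-k}/\sqrt2\ge1$. These $k$ labels account for $\ln(1+u_i^2)\le\ln(1+8\cdot4^k)\le4k$ in the sum $\Lambda'(u)$.

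Group the other coordinates $i\ge2$, closing a group $G$ as soon as $\|u_G\|_2\ge1$. Each group gives one free label $y$, with $x=u_G/\|u_G\|_2$ and $v_G=yu_G$. A group contributes less than $1+\ln9<4$ to $\Lambda'(u)$, and the remainder contributes less than 1. ∎

**4.3 The Minimax Number of Mistakes.** Let $M(U,P,L)$ be the least worst-case expected number of mistakes of any learner. The worst case is over all finite example sequences that have targets in $U$ with path length at most $P$ and hinge loss at most $L$.

**THEOREM 4.2.** *For every dimension, every absolute norm, every nonempty bounded solid class $U$, and every $0<\theta<1$,*

$$M(U,P,L)\le\frac C{(1-\theta)^3}\big(\Lambda(U)+\kappa_\theta(U)P+L\big),$$

$$M(\theta^{-1}U,P,L)\ge\frac\theta{72}\big(\Lambda'(U)+\kappa_\theta(U)P+L\big)-1 .$$

*Proof.* The upper bound is Theorem 3.2. For the lower bound, take any $u\in U$. Theorem 4.1 gives at least $\theta\kappa_\theta(u)P/12$ free labels within path length $P$. Lemma 4.1 gives at least $(\Lambda'(u)-1)/4$ without drift. All these targets lie in $\theta^{-1}U$, by solidity.

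Also, $\lfloor L\rfloor$ zero instances can be labeled arbitrarily within hinge loss $L$. Each of the three counts is at most $2M(\theta^{-1}U,P,L)$. Take suprema over $u$ and average the three bounds. ∎

Replacing $U$ by $\theta^{-1}U$ amounts to a change of the margin by the factor $\theta$, which can be any fixed number below 1.

The results also locate the critical drift rate in the model of [16]. If $\mu\le(1-\theta)^3/(2C\kappa_\theta(U))$, the averaged algorithm makes at most $2C(1-\theta)^{-3}\Lambda(U)$ mistakes on $U$. If $\mu>12/(\theta\kappa_\theta(U))$, targets in $\theta^{-1}U$ can make any deterministic learner err in every iteration.

## 5 Application to Norm-Constrained and Sparse Classifiers

For the usual classes, the rescaling and the omitted weight in Theorem 4.2 affect only constants.

**THEOREM 5.1.** *Measure drift in Lq, $1\le q\le\infty$. Below, $D$ is sufficiently large, and all constants depend only on the exponents.*

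*(a) Let $U=\{u:\|u\|_p\le D\}$ with $0<p\le2$, and let $n$ be sufficiently large in terms of $D$, $p$ and $q$. Then $M(U,P,L)=\Theta(D^p+D^\alpha P+L)$ in the following two cases:*

$$\alpha=\begin{cases}p(1-1/q)&\text{if }1/p+1/q\ge1,\\[2pt] p(1-2/q)/(2-p)&\text{if }1/p+1/q<1\text{ and }p<2.\end{cases}$$

*For $p\ge1$, the perturbed-path algorithm attains this order in polynomial time, with probability at least $1-\delta$.*

*(b) Let $U$ consist of the vectors with at most $k$ nonzero weights, each of absolute value at most $D$, where $4\le k\le n$. Then $M(U,P,L)=\Theta(k\ln D+k^{1-1/q}P+L)$.*

*Proof.* We use $\theta=1/2$. Let $q^*$ be the exponent dual to $q$.

We begin with the upper bounds. In (a), $\ln(1+s^2)\le(2/p)|s|^p$ gives $\Lambda(U)=O(D^p)$. For $p\ge1$ we also have $H(U)\le D^p$.

In the first case $q^*\ge p$, so $\kappa_{1/2}(u)\le\|[u]_1\|_{q^*}\le D^{p/q^*}=D^\alpha$.

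In the second case $q^*<p$. Define $s$ by $D^ps^{2-p}=1/4$. The weights of absolute value below $s$ have Euclidean norm at most $1/2$ and can be discarded. The others satisfy $\sum|u_i|^{q^*}\le D^ps^{q^*-p}\le s^{q^*-2}$. Thus $\kappa_{1/2}(U)\le s^{1-2/q^*}=O(D^\alpha)$.

In (b), $\Lambda(U)=k\ln(1+D^2)$ and $\kappa_{1/2}(U)\le k^{1-1/q}$. Theorems 3.1 and 3.2 now give all the upper bounds.

For the lower bounds, apply Theorem 4.2 to $U/2$. Suppose that $u$ has $N$ weights equal to $s\le1$ and the rest zero, with $Ns^2\ge1$. Testing against the indicator vector of its support gives

$$\kappa_{1/2}(u)\ge\frac{Ns-\sqrt N/2}{N^{1/q}}\ge\frac s2N^{1-1/q}.$$

In the first case of (a), take $s=1/2$ and $N=\lfloor D^p\rfloor$. This vector also shows $\Lambda'(U/2)=\Omega(D^p)$ in both cases. In the second case, take $N=\lfloor(D/2)^{2p/(2-p)}\rfloor$ and $s=N^{-1/2}$. In (b), take $s=1/2$ and $N=k$, and note that $\Lambda'(U/2)=(k-1)\ln(1+D^2/4)$. ∎

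The table compares these orders with (2.1) for $L=0$. Its first row is the L1 setting of [16].

| Targets | Drift norm | Bound (2.1) | Minimax order |
|---|---|---|---|
| L1 ball of radius $D$ | L∞ | $D^2+DP$ | $D+DP$ |
| L1 ball of radius $D$ | L2 | $D^2+DP$ | $D+\sqrt D\,P$ |
| L2 ball of radius $D$ | L1 | $D^2+DP$ | $D^2+P$ |
| L3/2 ball of radius $D$ | L∞ | $D^2+n^{1/3}DP$ | $D^{3/2}+D^3P$ |
| $k$ weights of size at most $D$ | L2 | $kD^2+\sqrt k\,DP$ | $k\ln D+\sqrt k\,P$ |

For the full Euclidean ball with Euclidean drift in high dimension, Theorem 5.1 returns the classical order $D^2+DP$, which cannot be improved.

## 6 Conclusions And Further Work

The cost of following a drifting linear classifier is governed by its clipped weights. Once a weight reaches the scale of the margin, making it larger does not raise the order of the cost per unit of drift. The quantity $\kappa_\theta$ gives that cost for every solid class and every absolute norm.

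Three questions remain. First, our efficient algorithm stores its mistakes and predicts by a vote, and its constants are large. We do not know whether a single weight vector with a closed-form update can achieve the same orders. Second, we obtain the initial cost $\Lambda$ only with an algorithm that is not known to be efficient. Third, for a general solid class, our upper and lower bounds on the initial cost differ by the logarithmic term of the largest weight.

## Appendix – Detailed Proof of Lemma 3.3

*Proof.* Write $W=W_{t-1}$ and $x=x_t$. Put $s=\varepsilon/(56nt)$ and $Q=\{g:\|g\|_\infty<1-s\}$. Then

$$\Pr(g\notin Q)\le2n\int_0^s(\pi u/2)^2\,du\le2ns^3 .$$

A sample with $g\notin Q$ returns 0. For $g\in Q$, we find a feasible path of cost at most $W(g)+s^2$, with last state $(\tilde h,\tilde r)$. The sample returns $[(\tilde h+\Pi\tilde r)\cdot x]_2$, with the projection computed to accuracy $s$.

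By (3.2), we may restrict the problem to $\|h_j\|_1\le2t/s$. Write $r_j=Bw_j+\theta e_j$ with $\|w_j\|_*\le1$ and $\|e_j\|_2\le1$. We are then minimizing a Lipschitz convex function over a product of norm balls. For an Lq norm, the ellipsoid method [6] solves this problem, and computes the projections, within the stated time.

We now bound the bias. Let $(h,r)$ be the exact last state. By (3.4) and the projection inequality,

$$\|\Pi\tilde r-\Pi r\|_2^2\le\|\tilde r-\Pi r\|_2^2-\|\tilde r-\Pi\tilde r\|_2^2\le s^2 .$$

Evaluating the approximate and exact paths at shifted perturbations gives

$$W(g\pm sx)\le W(g)+s^2\pm sa\,x\cdot\tilde h,\qquad W(g\mp sx)\le W(g)\mp sa\,x\cdot h .$$

Put $J(g)=2W(g)-W(g+sx)-W(g-sx)$. Adding the two inequalities shows that $sa\,|x\cdot(\tilde h-h)|\le s^2+J(g)$ on $Q$.

Extend $W$ and $\rho$ by zero outside the cube. Then $0\le W\le2t$ and $|J|\le4t$. The extended $\rho$ has a Lipschitz gradient, and $\int|\partial_i\partial_j\rho|\le2\pi$ for all $i,j$. Thus $\int|\partial_x^2\rho|\le2\pi\|x\|_1^2\le2\pi n$. Moving the shifts onto $\rho$ yields

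$$\mathbb E\,J=\int W(g)\big(2\rho(g)-\rho(g-sx)-\rho(g+sx)\big)\,dg\le4\pi nts^2 .$$

It follows that $\mathbb E(J\,\mathbf 1_Q)\le4\pi nts^2+8nts^3\le21nts^2$. Since $a\ge40$, the bias of one sample is at most

$$2s+\frac{s+21nts}a+4ns^3\le7nts=\frac\varepsilon8 .$$

The samples lie in $[-2,2]$. By Hoeffding's inequality, the mean of $\lceil512\,\varepsilon^{-2}\ln(2/\delta')\rceil$ independent samples is within $\varepsilon/8$ of its expectation with probability at least $1-\delta'$. ∎

## References

[1] B. Bullins, C. Guzmán, D. Martínez-Rubio, and M. Molina. The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687, 2026.

[2] G. Cavallanti, N. Cesa-Bianchi, and C. Gentile. Tracking the best hyperplane with a simple budget Perceptron. *Machine Learning*, 69:143–167, 2007.

[3] N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66:321–352, 2007.

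[4] A. Dalalyan and A. B. Tsybakov. Aggregation by exponential weighting, sharp PAC-Bayesian bounds and sparsity. *Machine Learning*, 72:39–61, 2008.

[5] S. Gerchinovitz. Sparsity regret bounds for individual sequences in online linear regression. *Journal of Machine Learning Research*, 14:729–769, 2013.

[6] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[7] S. Guo, E. X. Fang, and J. Lu. Vector balancing via directional total variation. arXiv:2609.11189, 2026.

[8] M. Herbster and M. K. Warmuth. Tracking the best linear predictor. *Journal of Machine Learning Research*, 1:281–309, 2001.

[9] A. Jacobsen and A. Cutkosky. Parameter-free mirror descent. In *Proc. of COLT-22*, 2022.

[10] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71(3):291–307, 2005.

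[11] J. Kivinen, A. J. Smola, and R. C. Williamson. Online learning with kernels. *IEEE Transactions on Signal Processing*, 52(8):2165–2176, 2004.

[12] Y. Li, W. Wu, H. Zhang, Q. Wang, C. Zhang, C. Zheng, C. Fang, H. Li, and Z. Lin. Dimension-optimal dynamic regret in exp-concave online learning. arXiv:2610.20187, 2026.

[13] D. Martínez-Rubio and C. Guzmán. Stable movement for nondual Lipschitz convex optimization: Efficiency and nearly optimal oracle rates. arXiv:2609.20701, 2026.

[14] E. Moroshko and K. Crammer. A last-step regression algorithm for non-stationary online learning. In *Proc. of AISTATS-13*, 2013.

[15] M. Sellke. Chasing convex bodies optimally. In *Proc. of SODA-20*, 2020.

[16] J. Shen and T. G. Dietterich. A family of large margin linear classifiers and its application in dynamic environments. *Statistical Analysis and Data Mining*, 2, 2009.

[17] G. Smirnov and R. Vershynin. Discrepancy and Fisher information. arXiv:2605.13107, 2026.
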